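\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\divg}{div}

\title{Necessary and Sufficient Conditions for Well-posedness of the Robust Filtering Equation with Polynomially Growing Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
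The robust Duncan--Mortensen--Zakai (DMZ) equation computes the nonlinear filter from a single observation path. Sun, Zhou and Yau recently gave sufficient conditions for its well-posedness in exponentially weighted Sobolev spaces. We keep their polynomial bounds on the drift, allow any locally Lipschitz observation function, and find the exact conditions. The equation is well posed and preserves positivity, for all continuous paths and all weight parameters in an interval $(0,\eta^*)$, if and only if two quadratic form inequalities hold. The first is a Hardy-type inequality for the gradient of the observation function. For a Lipschitz drift, a time-dependent weight makes the second unnecessary. If in addition the observation function is $C^2$ and the prior is a nondegenerate Gaussian, the first inequality decides a dichotomy: either the filter is a real analytic function of the observation path, or no version of it is continuous at any path. For polynomial sensors the criterion is pointwise. It fails for a planar Brownian motion observed through $x_1^3+x_2^3$, and this filter has no continuous version in any H\"older topology of exponent below $1/2$ either.
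\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the filtering model
\begin{equation}\label{eq:model}
dX_t=f(X_t)\,dt+dV_t,\qquad dY_t=h(X_t)\,dt+dW_t,\qquad Y_0=0,\qquad t\in[0,T],
\end{equation}
with signal in $\R^n$ and observation in $\R^m$. The standard Brownian motions $V,W$ and the initial state $X_0$, which has density $u_0$, are independent. Write $L=\frac12\Delta+f\cdot\nabla$. The filter $\pi_t$ is the conditional law of $X_t$ given $(Y_s)_{s\le t}$. It evolves by the Kushner--Stratonovich equation, and its unnormalized density evolves by the DMZ equation $d\sigma=L^*\sigma\,dt+\sigma h\cdot dY$; see \cite{BC}.

The substitution $u=e^{-Y_t\cdot h}\sigma$ of Clark \cite{Clark} and Davis \cite{Davis} leads to the \emph{robust DMZ equation}
\begin{equation}\label{eq:rdmz}
\partial_tu=e^{-y_t\cdot h}\bigl(L^*-\tfrac12|h|^2\bigr)\bigl(e^{y_t\cdot h}u\bigr),\qquad u(0)=u_0 .
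\end{equation}
It makes sense for every path $y$ in the Banach space
\[
\Omega=\{y\in C([0,T];\R^m):y_0=0\}.
\]
Since data are sampled and interpolated, one wants to solve \eqref{eq:rdmz} for every $y\in\Omega$, continuously in $y$.

For bounded smooth coefficients this is classical. Among the early results for unbounded coefficients are those of Sussmann \cite{Sussmann} on the scalar cubic sensor, of Fleming and Mitter \cite{FM} by stochastic control, and of Baras, Blankenship and Hopkins \cite{BBH} for scalar signals. Clark and Crisan \cite{CC} proved continuity of the filter under exponential moment conditions on the semimartingale $h(X)$. Yau and Yau \cite{YY} treated \eqref{eq:rdmz} in Sobolev spaces when the sensor dominates the drift. With correlated noises, continuity in the uniform norm can fail, and rough paths restore it \cite{CDFO,BFLZ}. The uniqueness theorems for the stochastic filtering equations in \cite{BKK,CP,XXY} are almost sure statements and do not concern arbitrary continuous paths.

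The closest work is that of Sun, Zhou and Yau \cite{SZY}. Put $\jx=(1+|x|^2)^{1/2}$, fix $p\ge1$, and let $\Theta=\jx^{p+1}$. Their Theorem 3.1 gives existence, uniqueness, positivity and locally Lipschitz dependence on $y$ in $H_{\eta,p}=L^2(e^{2\eta\Theta}dx)$. It assumes
\begin{gather}
|f|\le C_0\jx^p,\qquad|\nabla f|\le C_0\jx^{p-1},\tag{F}\label{F}\\
|h|\le C_0\jx^p,\qquad|\nabla h|\le C_0\jx^{p-1},\qquad|\Delta h|\le C_0\jx^{2p-1},\tag{A1}\label{A1}\\
-\tfrac12\divg f-\tfrac12|h|^2+\eta f\cdot\nabla\Theta+\eta^2|\nabla\Theta|^2+\tfrac\eta2\Delta\Theta\le C-\beta\jx^{2p}\quad(\beta>0).\tag{A2}\label{A2}
\end{gather}
These hypotheses, like the earlier ones, are sufficient conditions. We know of no earlier characterization.

In this paper we keep \eqref{F} and determine what should replace \eqref{A1} and \eqref{A2}. The central condition is the Hardy-type inequality
\begin{equation}\label{eq:hardy}
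\int|\nabla h|^2v^2\,dx\le C\int\Bigl(|\nabla v|^2+\bigl(\jx^{2p}+|h|^2\bigr)v^2\Bigr)dx,\qquad v\in C_c^\infty(\R^n).
\end{equation}
It holds, for instance, when $|\nabla h|\le C(\jx^p+|h|)$. The results are as follows.
\begin{enumerate}
\item Inequality \eqref{eq:hardy} and a form inequality for the weight imply well-posedness, with analytic dependence on $y$ (Theorem \ref{thm:suff}). This contains \cite[Theorem 3.1]{SZY}. For a Lipschitz drift, a time-dependent weight satisfies the second inequality whatever $h$ is.
\item Both inequalities are necessary for these conclusions to hold throughout a range $0<\eta<\eta^*$ (Corollary \ref{cor:iff}). If \eqref{eq:hardy} fails, then for a residual set of paths every nonnegative solution with $u_0\ge\exp(-A(\jx^{2p}+|h|^2))$ has infinite mass at all positive times (Theorem \ref{thm:nec}).
\item For a Lipschitz drift, a $C^2$ sensor and a nondegenerate Gaussian prior, \eqref{eq:hardy} with $p=1$ is equivalent to the existence of a continuous version of the normalized filter (Corollary \ref{cor:dich}). So independence of the noises does not ensure robustness, even for a scalar polynomial or a bounded analytic sensor.
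\end{enumerate}

The sufficiency proof uses the weights and the variational method of \cite{SZY}. The change is that we gauge away only a small remainder $y-z$, with $z$ smooth. This is in the spirit of \cite{BBH}, where the weights are adapted to the path. Gaussian weights that vary in time are a classical device for parabolic equations. The necessity proof tests the equation with $\psi^2/u$, as Cabr\'e and Martel \cite{CM} did for the blow-up phenomenon of Baras and Goldstein \cite{BG}. The resulting bound is related to the variational descriptions of the filter in \cite{FM,MN}. A fixed $\psi$ does not detect $\nabla h$, so we move $\psi$ back and forth along $\nabla h$, in resonance with a small oscillation of $y$.

Section \ref{sec:frame} sets up the variational framework, and Section \ref{sec:wp} proves the characterization. Section \ref{sec:filter} passes to the filter. Section \ref{sec:ex} verifies the conditions in examples and relaxes \eqref{F} in the sufficiency part. Section \ref{sec:concl} concludes. The appendix states the main classical results that we use.

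\section{Weak solutions of the robust DMZ equation in a moving gauge}\label{sec:frame}

Throughout, $f$ and $h$ are locally Lipschitz and \eqref{F} holds almost everywhere for a fixed $p\ge1$. We write $\norm\cdot$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\R^n)$, $B_k$ for the ball of radius $k$ about the origin, and $|\nabla h|^2=\sum_i|\nabla h_i|^2$. A subscript $t$ denotes the value at time $t$.

\subsection{Weighted spaces and form inequalities}

The norm of $H_{\eta,p}$ is $\norm u_{\eta,p}=\norm{e^{\eta\Theta}u}$. Set
\[
\Phi=\jx^{2p}+|h|^2,\qquad S(v)=\int\bigl(|\nabla v|^2+|h|^2v^2\bigr),\qquad Q(v)=\int\bigl(|\nabla v|^2+\Phi v^2\bigr),
\]
and note that $1\le\Theta\le\Phi$. Let
\[
\cV=\{v\in H^1(\R^n):Q(v)<\infty\},\qquad\cE=L^2(0,T;\cV)\cap C([0,T];L^2(\R^n)),
\]
where $\cV$ has the norm $Q^{1/2}$. Cutting off and mollifying shows that $C_c^\infty$ is dense in $\cV$. Thus $\cV\subset L^2\subset\cV'$ is a Gelfand triple.

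We allow the weight parameter to be a positive function $\eta\in C^1([0,T])$. For $\lambda>0$ put
\[
P_\lambda=\lambda f\cdot\nabla\Theta+\tfrac12\lambda^2|\nabla\Theta|^2 .
\]
Our two conditions are the following.
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item\label{B1} There are $K>0$ and $K'\ge0$ such that
\[
\int|\nabla h|^2v^2\le KQ(v)+K'\norm v^2,\qquad v\in C_c^\infty .
\]
\item\label{B2} There are $\beta>0$ and $C_1\ge0$ such that
\[
\tfrac12S(v)-\int\bigl(P_{\eta(t)}+\dot\eta(t)\Theta\bigr)v^2\ge\beta Q(v)-C_1\norm v^2,\qquad v\in C_c^\infty,\ t\in[0,T].
\]
\end{enumerate}
Both extend to $v\in\cV$ by density and Fatou's lemma. Condition \ref{B1} is equivalent to \eqref{eq:hardy}. We keep $K'$ because the size of $K$ matters in Example \ref{ex:szy}.

\begin{lemma}\label{lem:lip}
Let $p=1$ and $\eta_0>0$. Then \ref{B2} holds for every $h$ with $\eta(t)=\eta_0e^{-(2C_0+2\eta_0+1)t}$.
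\end{lemma}

\begin{proof}
Here $\nabla\Theta=2x$, so $P_\eta\le\eta(2C_0+2\eta_0)\jx^2$. Hence $P_\eta+\dot\eta\Theta\le-\eta(T)\jx^2$, and we may take $\beta=\min(\frac12,\eta(T))$.
\end{proof}

\subsection{The variational framework}

Let $O$ be a ball or $\R^n$. A \emph{local solution} of \eqref{eq:rdmz} in $O$ is a function $u\in L^2(0,T;H^1_{\rm loc}(O))\cap C([0,T];L^2_{\rm loc}(O))$ with initial value $u_0$ such that
\begin{equation}\label{eq:local}
\frac d{dt}\int u\varphi+\int\Bigl[\bigl(\tfrac12(\nabla u+ug)-uf\bigr)\cdot(\nabla\varphi-\varphi g)+\tfrac12|h|^2u\varphi\Bigr]=0,\qquad g=\nabla(y_t\cdot h),
\end{equation}
for all $\varphi\in C_c^\infty(O)$. This is \eqref{eq:rdmz} in divergence form, and $\Delta h$ does not appear. The coefficients are locally bounded, so $\partial_tu\in L^2(0,T;H^{-1}(O'))$ for $O'\Subset O$.

\begin{lemma}\label{lem:dir}
For $y\in\Omega$ and $u_0\in L^2_{\rm loc}$ there is a unique local solution $u^k$ in $B_k$ that belongs to $L^2(0,T;H_0^1(B_k))\cap C([0,T];L^2(B_k))$. It depends continuously on $y$ in this space, and $u^k\ge0$ if $u_0\ge0$.
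\end{lemma}

\begin{proof}
On $B_k$ the coefficients are bounded and depend continuously on $y$ in $L^\infty$. So Theorem \ref{thm:lions} applies on $H_0^1(B_k)$, uniformly for bounded $y$. Its estimate, applied to a difference of solutions, gives the continuity. Testing with the negative part of $u^k$ and using Gronwall's inequality gives the sign.
\end{proof}

We extend $u^k$ by zero. A \emph{gauge} is a path $z\in\Omega\cap C^1([0,T];\R^m)$. Gauges are dense in $\Omega$. Given $y$ and a gauge $z$, put
\[
r=y-z,\qquad G=\eta\nabla\Theta-\nabla(r_t\cdot h),\qquad v=e^{\eta\Theta+z\cdot h}u .
\]
By the product rule, \eqref{eq:local} is equivalent to $\frac d{dt}(v,w)+a_{y,z}(t;v,w)=0$ for all $w\in C_c^\infty(O)$, where
\begin{equation}\label{eq:form}
a_{y,z}(t;v,w)=\int\Bigl[\bigl(\tfrac12(\nabla v-Gv)-fv\bigr)\cdot(\nabla w+Gw)+\bigl(\tfrac12|h|^2-\dot\eta\Theta-\dot z\cdot h\bigr)vw\Bigr].
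\end{equation}

\begin{theorem}\label{thm:form}
Assume \ref{B1} and fix a gauge $z$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The form $a_{y,z}(t;\cdot,\cdot)$ is a polynomial of degree at most two in $r_t$. Its coefficients are bounded forms on $\cV\times\cV$ that are continuous in $t$.
\item Assume also \ref{B2}. Let $C_2$ satisfy $|f+\eta\nabla\Theta|\le C_2\jx^p$, and set
\[
\kappa=\frac12+\frac{C_2^2}\beta,\qquad\eps_0=\Bigl(\frac\beta{4\kappa K}\Bigr)^{1/2}.
\]
There is a constant $C_z$ such that, whenever $\norm{y-z}_\infty\le\eps_0$,
\[
a_{y,z}(t;v,v)\ge\tfrac\beta4Q(v)-C_z\norm v^2,\qquad v\in\cV,\ t\in[0,T].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Multiplication by each of $f$, $\nabla\Theta$, $\Theta^{1/2}$, $h$ and $\nabla h$ is bounded from $\cV$ to $L^2$. For $\nabla h$ this is \ref{B1}. Apply the Cauchy--Schwarz inequality to each term of \eqref{eq:form}.

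(ii) By (i) we may take $v\in C_c^\infty$. With $\gamma=\nabla(r_t\cdot h)$, an integration by parts gives
\begin{align*}
a_{y,z}(t;v,v)={}&\tfrac12S(v)-\int(P_\eta+\dot\eta\Theta)v^2\\
&+\int\Bigl[\gamma\cdot(f+\eta\nabla\Theta)-\tfrac12|\gamma|^2\Bigr]v^2+\int\Bigl[\tfrac12\divg f-\dot z\cdot h\Bigr]v^2 .
\end{align*}
The first line is at least $\beta Q(v)-C_1\norm v^2$. By Young's inequality, the first bracket is at least $-\frac\beta4\Phi-\kappa|\gamma|^2$ and the second is at least $-\frac\beta4\Phi-C$, where $C$ depends on $\norm{\dot z}_\infty$. Finally,
\[
\kappa\int|\gamma|^2v^2\le\kappa\eps_0^2\bigl(KQ(v)+K'\norm v^2\bigr)=\tfrac\beta4Q(v)+\kappa\eps_0^2K'\norm v^2 .\qedhere
\]
\end{proof}

\begin{definition}
A \emph{weighted variational solution} of \eqref{eq:rdmz} is a local solution $u$ in $\R^n$ such that $e^{\eta\Theta+z\cdot h}u\in\cE$ for all gauges $z$ in some neighborhood of $y$.
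\end{definition}

Under the hypotheses of \cite{SZY} this is the solution considered there; see Example \ref{ex:szy}.

\section{Characterization of well-posedness for the robust DMZ equation}\label{sec:wp}

\subsection{Sufficiency}

\begin{theorem}[Well-posedness]\label{thm:suff}
Assume \eqref{F}, \ref{B1} and \ref{B2}, and let $\eps_0>0$ be as in Theorem \ref{thm:form}. For every $u_0\in H_{\eta(0),p}$ the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $y\in\Omega$ there is a unique weighted variational solution $u^y$. If $z$ is a gauge with $\norm{y-z}_\infty\le\eps_0$, then
\begin{equation}\label{eq:energy}
\norm{e^{\eta\Theta+z\cdot h}u^y}_\cE\le C_z\norm{u_0}_{\eta(0),p},
\end{equation}
with $C_z$ independent of $y$ and $u_0$. No other local solution in $\R^n$ has $e^{\eta\Theta+z\cdot h}u\in\cE$.
\item If $u_0\ge0$ and $u_0\ne0$, then $u_t^y>0$ a.e.\ for every $t\in(0,T]$.
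\item For each gauge $z$, the map $y\mapsto e^{\eta\Theta+z\cdot h}u^y\in\cE$ is Lipschitz on $\{\norm{y-z}_\infty\le\eps_0\}$, with constant $C_z\norm{u_0}_{\eta(0),p}$. It is real analytic in the interior of this ball.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix a gauge with $\norm{y-z}_\infty\le\eps_0$. Let $A_y:L^2(0,T;\cV)\to L^2(0,T;\cV')$ be the operator of the form $a_{y,z}$. By Theorems \ref{thm:form} and \ref{thm:lions}, the problem $\partial_tv+A_yv=F$, $v(0)=v_0$ has a unique solution in $L^2(0,T;\cV)$, and
\begin{equation}\label{eq:lionsest}
\norm v_\cE\le C_z\bigl(\norm{v_0}+\norm F_{L^2(0,T;\cV')}\bigr).
\end{equation}
Take $F=0$ and $v_0=e^{\eta(0)\Theta}u_0$. Then $u=e^{-\eta\Theta-z\cdot h}v$ is a local solution satisfying \eqref{eq:energy}. Since $C_c^\infty$ is dense in $\cV$, it is the only local solution with $e^{\eta\Theta+z\cdot h}u\in\cE$.

It remains to show that $u$ does not depend on $z$. The function $v^k=e^{\eta\Theta+z\cdot h}u^k$ solves the same problem with $\cV$ replaced by $H_0^1(B_k)$. The constants of Theorem \ref{thm:form} are valid on this subspace, so $(v^k)$ is bounded in $\cE$. For $w\in C_c^\infty$ and large $k$,
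\[
(v_t^k,w)=(v_0,w)-\int_0^ta_{y,z}(s;v_s^k,w)\,ds .
\]
Any weak limit point of $(v^k)$ in $L^2(0,T;\cV)$ satisfies this identity for a.e.\ $t$, and therefore equals $v$. The identity then shows that $v_t^k\rightharpoonup v_t$ in $L^2$ for every $t$. Hence
\begin{equation}\label{eq:exh}
u_t^k\rightharpoonup u_t\quad\text{in }L^2_{\rm loc}(\R^n),\qquad t\in[0,T].
\end{equation}
The functions $u^k$ do not involve $z$, which proves (i).

(ii) Lemma \ref{lem:dir} and \eqref{eq:exh} give $u\ge0$. Apply Theorem \ref{thm:harnack}.

(iii) Write $v^y=e^{\eta\Theta+z\cdot h}u^y$, and let $\mathcal S_y:L^2(0,T;\cV')\to\cE$ be the solution operator with zero initial value. For $y,y'$ in the ball,
\[
v^{y'}=v^y+\mathcal S_y(A_y-A_{y'})v^{y'} .
\]
By Theorem \ref{thm:form}(i), $y'\mapsto A_{y'}$ is a continuous polynomial. Together with \eqref{eq:lionsest} this gives the Lipschitz bound. For $y'$ near $y$, the Neumann series for $v^{y'}=(I-\mathcal S_y(A_y-A_{y'}))^{-1}v^y$ gives analyticity.
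\end{proof}

\subsection{Necessity}

\begin{theorem}[Necessity]\label{thm:nec}
Assume \eqref{F}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \ref{B1} fails, there is a dense $G_\delta$ set $\mathcal G\subset\Omega$ with the following property. Let $y\in\mathcal G$, and let $u$ be a nonnegative local solution in $\R^n$ with $u_0\ge e^{-A\Phi}$ for some $A>0$. Then
\[
\int e^{-N\Phi}u_t\,dx=\infty\qquad\text{for all }t\in(0,T]\text{ and }N\ge0 .
\]
\item Let \ref{B1} hold, and let $\eta>0$ and $M\ge1$ be constants. Suppose that for $y=0$ each nonnegative $u_0\in C_c(\R^n)$ has a nonnegative local solution in $\R^n$ with $\sup_t\norm{u_t}_{\eta,p}\le M\norm{u_0}_{\eta,p}$. Then \ref{B2} holds for every constant $\eta'\in(0,\eta)$.
\end{enumerate}
\end{theorem}

Both parts rest on one lower bound. Call $(\psi,c)$ an \emph{admissible pair} in $O$ if $\psi\in C^1([0,T]\times O)$ has compact support, the vector field $c$ and its spatial gradient are continuous, and
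\[
\norm{\psi_t}=1,\qquad\partial_t\psi^2+\divg(c\psi^2)=0 .
\]
For such a pair define
\begin{equation}\label{eq:J}
J_t(y)=-\int_0^t\!\!\int\Bigl[c\cdot\nabla(y_s\cdot h)\,\psi^2+\tfrac12|\nabla\psi|^2+\tfrac12\bigl(|c-f|^2+\divg(c+f)+|h|^2\bigr)\psi^2\Bigr]dx\,ds .
\end{equation}

\begin{lemma}\label{lem:log}
Let $u\ge0$ be a local solution in $O$, and let $(\psi,c)$ be admissible in $O$. If $\int\psi_0^2\log u_0>-\infty$, then for all $t\in[0,T]$
\begin{equation}\label{eq:log}
\int\psi_t^2\log u_t\ge\int\psi_0^2\log u_0+J_t(y).
\end{equation}
In particular, if $u_0\ge e^{-A\Phi}$ and $A,N\ge0$, then
\begin{equation}\label{eq:mass}
\log\int_Oe^{-N\Phi}u_t\ge J_t(y)-AQ(\psi_0)-(N+1)Q(\psi_t).
\end{equation}
\end{lemma}

\begin{proof}
For $\delta>0$ and $g$ as in \eqref{eq:local}, put
\[
\theta=\frac u{u+\delta},\qquad\zeta=\frac{\nabla u}{u+\delta}+g,\qquad f_\delta=\theta f+\tfrac12(1-\theta)g .
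\]
The function $s\mapsto\log(s+\delta)$ has bounded first and second derivatives on $[0,\infty)$. Mollification in $x$ therefore justifies the chain rule
\[
\frac d{dt}\int\psi^2\log(u+\delta)=\Bigl\langle\partial_tu,\frac{\psi^2}{u+\delta}\Bigr\rangle+\int\psi^2c\cdot(\zeta-g).
\]
By \eqref{eq:local}, the right side equals
\begin{align*}
&\int\Bigl[(\tfrac12\zeta-f_\delta)\cdot(\psi^2\zeta-2\psi\nabla\psi)+\psi^2c\cdot(\zeta-g)-\tfrac12\theta|h|^2\psi^2\Bigr]\\
&=\int\Bigl[\tfrac12|\psi\zeta|^2-\psi\zeta\cdot\bigl(\nabla\psi+(f_\delta-c)\psi\bigr)+2\psi f_\delta\cdot\nabla\psi-\bigl(c\cdot g+\tfrac12\theta|h|^2\bigr)\psi^2\Bigr].
\end{align*}
Completing the square in $\psi\zeta$ and using $\theta\le1$, we bound this from below by
\[
\int\Bigl[-\tfrac12|\nabla\psi|^2-\tfrac12|f_\delta-c|^2\psi^2+\psi\nabla\psi\cdot(f_\delta+c)-\bigl(c\cdot g+\tfrac12|h|^2\bigr)\psi^2\Bigr].
\]
Integrate in time and let $\delta\downarrow0$. By Theorem \ref{thm:harnack}, $u>0$ a.e., so $f_\delta\to f$ a.e.\ and boundedly on the support of $\psi$. The logarithmic terms converge monotonically. Since $\int\psi\nabla\psi\cdot(f+c)=-\frac12\int\psi^2\divg(f+c)$, we obtain \eqref{eq:log}.

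Jensen's inequality for the probability measure $\psi_t^2dx$ gives
\[
\log\int_Oe^{-N\Phi}u_t\ge\int\psi_t^2\log u_t-N\int\Phi\psi_t^2-\int\psi_t^2\log\psi_t^2 .
\]
The last integral is at most $\norm{\nabla\psi_t}^2$, by the logarithmic Sobolev inequality \cite[Theorem 8.14]{LL}. This proves \eqref{eq:mass}.
\end{proof}

The next lemma is the resonance construction.

\begin{lemma}\label{lem:osc}
Suppose that \ref{B1} fails. Let $y\in\Omega$, $\eps>0$, $M>0$ and $0\le t_1<t_2\le T$. There are a Lipschitz path $q$, with $q=0$ on $[0,t_1]$ and $\norm q_\infty\le\eps$, and an admissible pair in $\R^n$ such that
\begin{equation}\label{eq:osc}
\min_{t\in[t_2,T]}\bigl\{J_t(y+q)-MQ(\psi_0)-MQ(\psi_t)\bigr\}>M .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda$ be large. Since \ref{B1} fails, there are an index $i$ and $v\in C_c^\infty$ with
\[
\norm v=1,\qquad D:=\int|\nabla h_i|^2v^2\ge\Lambda Q(v).
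\]
Choose $\nu\in C_c^\infty(\R^n;\R^n)$ with $\int|\nu-\nabla h_i|^2v^2\le D/2$. Let $\Xi_\lambda$ be the flow of $\nu$, and put $v^\lambda=(v\circ\Xi_{-\lambda})(\det\nabla\Xi_{-\lambda})^{1/2}$. Then $\norm{v^\lambda}=1$ and $\partial_\lambda(v^\lambda)^2+\divg(\nu(v^\lambda)^2)=0$. For $j\in\mathbb N$ set
\[
s_j(t)=\sin\bigl(j(t-t_1)_+\bigr),\qquad\lambda_j(t)=-\eps\int_0^ts_j,
\]
\[
q=\eps s_je_i,\qquad c=-\eps s_j\nu,\qquad\psi_t=v^{\lambda_j(t)} .
\]
This pair is admissible. As $j\to\infty$ we have $|\lambda_j|\le2\eps/j$. So $\psi_t\to v$ in $C^1$, uniformly in $t$ and with supports in a fixed compact set.

We may thus replace $\psi$ by $v$ in \eqref{eq:J} with an error that tends to zero. By the Riemann--Lebesgue lemma, the terms linear in $s_j$ then vanish in the limit, and $s_j^2$ averages to $\frac12$ on $[t_1,T]$. Hence, uniformly for $t\in[t_2,T]$,
\begin{align*}
J_t(y+q)\to{}&\frac{\eps^2(t-t_1)}4\int\bigl(2\nu\cdot\nabla h_i-|\nu|^2\bigr)v^2\\
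&-\frac t2\int\Bigl[|\nabla v|^2+\bigl(|f|^2+\divg f+|h|^2\bigr)v^2\Bigr].
\end{align*}
The first integral equals $D-\int|\nu-\nabla h_i|^2v^2\ge D/2$. By \eqref{F}, the limit is at least
\[
\bigl(\tfrac18\eps^2(t_2-t_1)\Lambda-C\bigr)Q(v),
\]
where $C$ depends only on $n$, $C_0$ and $T$. Also $Q(\psi_t)\to Q(v)\ge1$ uniformly in $t$. Choose $\Lambda$ so that the factor in parentheses exceeds $3M$, and then take $j$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
(i) For $M\in\mathbb N$, let $\mathcal G_M$ be the set of $y$ for which some admissible pair satisfies \eqref{eq:osc} with $q=0$ and $t_2=T/M$. For a fixed pair, $J_t(y)$ is continuous in $y$ uniformly in $t$, so $\mathcal G_M$ is open. It is dense by Lemma \ref{lem:osc}. By Baire's theorem, $\mathcal G=\bigcap_M\mathcal G_M$ is dense. For $y\in\mathcal G$, \eqref{eq:mass} gives $\int e^{-N\Phi}u_t\ge e^M$ for all $M\ge\max(A,N+1,T/t)$.

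(ii) Let $v\in C_c^\infty$ be supported in a unit ball with center $x_0$, and let $\norm v=1$. Constants $C$ below do not depend on $v$ or $x_0$. Put
\[
R=\langle x_0\rangle,\qquad c=(f+\eta\nabla\Theta)(x_0),\qquad\psi_s=v(\cdot-cs),\qquad\tau=TR^{-3p/2}.
\]
Then $|c|\le CR^p$ and $|c|\tau\le CR^{-p/2}$. For $s\le\tau$ the support of $\psi_s$ lies in a ball $B$ of fixed radius about $x_0$. On $B$ the quantities $\jx$ and $R$ are comparable.

Take $u_0=|v|e^{-\eta\Theta}$, so that $\norm{u_0}_{\eta,p}=1$. By Jensen's inequality,
\[
\int\psi_\tau^2\log\frac{u_\tau e^{\eta\Theta}}{|\psi_\tau|}\le\log\int|\psi_\tau|u_\tau e^{\eta\Theta}\le\log M .
\]
The integral $\int\psi_s^2\log|\psi_s|$ does not depend on $s$, and $\frac d{ds}\int\Theta\psi_s^2=\int(c\cdot\nabla\Theta)\psi_s^2$. Therefore \eqref{eq:log} with $y=0$ yields
\begin{equation}\label{eq:transl}
\int_0^\tau\Bigl[\int\bigl(\Gamma-\tfrac12\divg f\bigr)\psi_s^2-\tfrac12S(\psi_s)\Bigr]ds\le\log M,\qquad\Gamma=\eta c\cdot\nabla\Theta-\tfrac12|c-f|^2 .
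\end{equation}
We have $\Gamma(x_0)=P_\eta(x_0)$, and $|\nabla\Gamma|+|\nabla P_\eta|+|\divg f|\le CR^{2p-1}$ on $B$. Hence
\[
\int\bigl(\Gamma-\tfrac12\divg f\bigr)\psi_s^2\ge\int P_\eta v^2-CR^{2p-1}.
\]
By \ref{B1},
\[
\frac d{ds}S(\psi_s)=\int\bigl(c\cdot\nabla|h|^2\bigr)\psi_s^2\le|c|\int\bigl(|h|^2+|\nabla h|^2\bigr)\psi_s^2\le C|c|\bigl(S(\psi_s)+R^{2p}\bigr).
\]
Since $R^{2p}\le CQ(v)$, Gronwall's inequality gives $S(\psi_s)\le S(v)+CR^{-p/2}Q(v)$ for $s\le\tau$. Dividing \eqref{eq:transl} by $\tau$, we find
\[
\int P_\eta v^2-\tfrac12S(v)\le C\bigl(R^{3p/2}+R^{2p-1}+R^{-p/2}Q(v)\bigr)\le CR^{-1/2}Q(v).
\]
Use this for large $R$, and the local boundedness of $P_\eta$ for the remaining $R$. For each $\delta>0$ we obtain
\begin{equation}\label{eq:almost}
\int P_\eta v^2-\tfrac12S(v)\le\delta Q(v)+C_\delta\norm v^2
\end{equation}
for every $v\in C_c^\infty$ supported in a unit ball.

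Choose a locally finite family of smooth functions $\phi_k$, supported in unit balls, with $\sum\phi_k^2=1$ and $\sum|\nabla\phi_k|^2$ bounded. Then $\sum|\nabla(\phi_kv)|^2=|\nabla v|^2+v^2\sum|\nabla\phi_k|^2$. Summing \eqref{eq:almost} over the functions $\phi_kv$ extends it to all $v\in C_c^\infty$, with a larger $C_\delta$.

Finally let $\eta'=\lambda\eta$ with $0<\lambda<1$. Then $P_{\eta'}=\lambda P_\eta-\frac12\lambda(1-\lambda)\eta^2|\nabla\Theta|^2$, and so
\[
\tfrac12S(v)-\int P_{\eta'}v^2\ge\frac{1-\lambda}2\Bigl(S(v)+\lambda\eta^2\int|\nabla\Theta|^2v^2\Bigr)-\delta Q(v)-C_\delta\norm v^2 .
\]
Since $|\nabla\Theta|^2\ge\jx^{2p}-C$, a small $\delta$ gives \ref{B2} for $\eta'$.
\end{proof}

\begin{corollary}[Characterization]\label{cor:iff}
Assume \eqref{F} and let $0<\eta^*\le\infty$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every constant $\eta\in(0,\eta^*)$, the conclusions of Theorem \ref{thm:suff} hold with some $\eps_0>0$.
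\item Condition \ref{B1} holds, and \ref{B2} holds for every constant $\eta\in(0,\eta^*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:suff} shows that (b) implies (a). Assume (a). For $A>\eta$ the function $u_0=e^{-A\Phi}$ lies in $H_{\eta,p}$. For every $y$ its solution is nonnegative, and $\int e^{-\Phi}u_t<\infty$ because $e^{-\Phi-z_t\cdot h}\in L^2$. By Theorem \ref{thm:nec}(i), \ref{B1} holds. Now apply Theorem \ref{thm:nec}(ii) for each $\eta<\eta^*$, using \eqref{eq:energy} with $y=z=0$.
\end{proof}

\section{The unnormalized density and the normalized filter}\label{sec:filter}

In this section $u_0\in L^2_{\rm loc}$ is the density of $X_0$, and the signal is assumed not to explode on $[0,T]$. The latter is automatic when $p=1$. Put
\[
Z_t^y=\exp\Bigl(\int_0^th(X_s)\cdot dy_s-\frac12\int_0^t|h(X_s)|^2ds\Bigr),\qquad\rho_t^y(\varphi)=\E[\varphi(X_t)Z_t^y],
\]
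where the expectation is over $X$. For Lipschitz $y$ these are defined pathwise, and $Z_t^y\le\exp(\frac12\int_0^T|\dot y|^2)$. They are also defined for Wiener-almost every $y$, by stochastic integration. Since $X$ is independent of $W$, the Cameron--Martin theorem applies conditionally on $X$. It shows that the law of $Y$ is equivalent to Wiener measure and gives the Kallianpur--Striebel formula $\pi_t=\rho_t^Y/\rho_t^Y(1)$.

For Lipschitz $y$, the function $e^{y\cdot h}u^k$ solves $\partial_t\sigma=L^*\sigma+(\dot y\cdot h-\frac12|h|^2)\sigma$ in $B_k$ with zero boundary values. The potential is bounded there. If $\tau_k$ is the exit time of $X$ from $B_k$, the Feynman--Kac formula reads
\begin{equation}\label{eq:FK}
\int\varphi\,e^{y_t\cdot h}u_t^k\,dx=\E\bigl[\varphi(X_t)Z_t^y;\ t<\tau_k\bigr],\qquad\varphi\in C_b(\R^n).
\end{equation}

\subsection{Existence of an analytic version}

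In \cite{SZY} the passage from $u$ to $\sigma$ lowers the weight parameter. At positive times no such loss is needed.

\begin{theorem}\label{thm:filter}
Assume \eqref{F}, \ref{B1}, \ref{B2} and $u_0\in H_{\eta(0),p}$, and let the signal be nonexplosive. Put $\sigma_t^y=e^{y_t\cdot h}u_t^y$ and $\pi_t^y=\sigma_t^y/\int\sigma_t^y$. For every $t_0\in(0,T)$, the maps $y\mapsto e^{\eta\Theta}\sigma^y$ and $y\mapsto e^{\eta\Theta}\pi^y$ are real analytic from $\Omega$ to $C([t_0,T];L^2)$. For each $t\in(0,T]$, $\pi_t^Y$ is almost surely the density of $\pi_t$.
\end{theorem}

\begin{proof}
Let $\delta=\eps_0/(1+2\sqrt m)$. It suffices to prove analyticity on the ball $\norm{y-z}_\infty<\delta$ about an arbitrary gauge $z$. Choose a $C^1$ function $\ell:[0,T]\to[0,1]$ with $\ell(0)=0$ and $\ell=1$ on $[t_0,T]$. For $e\in\{-1,1\}^m$, the gauge $z+2\delta\ell e$ is at distance less than $\eps_0$ from $y$. Add the $2^m$ corresponding maps of Theorem \ref{thm:suff}(iii). It follows that
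\[
y\mapsto e^{\eta\Theta+z\cdot h}Du^y\in C([t_0,T];L^2),\qquad D=\sum_{e}\exp(2\delta e\cdot h)\ge\exp(2\delta|h|),
\]
is analytic. To obtain $e^{\eta\Theta}\sigma^y$ we multiply by
\[
D^{-1}e^{(y-z)\cdot h}=\sum_{k\ge0}\frac{((y-z)\cdot h)^k}{k!\,D}.
\]
This power series converges in $C([t_0,T];L^\infty)$, because $|h|^k/(k!\,D)\le(2\delta)^{-k}$. So $y\mapsto e^{\eta\Theta}\sigma^y$ is analytic. The mass $\int\sigma_t^y$ is then analytic with values in $C([t_0,T])$, and it is positive by Theorem \ref{thm:suff}(ii). This gives the claim for $\pi^y$.

Fix $t$ and let $y$ be a Brownian path independent of $X$. Let $y^j$ be its piecewise linear interpolation on the $j$th dyadic partition of $[0,t]$. By Lemma \ref{lem:dir}, the left side of \eqref{eq:FK} for $y^j$ converges to that for $y$. For a fixed signal path with $t<\tau_k$, the integrals $\int_0^th(X_s)\cdot dy_s^j$ are centered Gaussian with variance at most $t\sup_{B_k}|h|^2$, and they converge in mean square to the Wiener integral. So the right side converges in $L^1$ of Wiener measure, and \eqref{eq:FK} holds for almost every $y$.

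Now let $k\to\infty$ with $0\le\varphi\in C_c$. By \eqref{eq:exh} and monotone convergence, $\int\varphi\sigma_t^y=\rho_t^y(\varphi)$ for almost every $y$. Countably many $\varphi$ determine the measures, and the Kallianpur--Striebel formula completes the proof.
\end{proof}

\subsection{Nonexistence of a continuous version}

Blow-up of the mass might conceivably be cancelled by normalization, or be invisible to a version that is determined only almost everywhere. We show that neither happens.

For $0<\alpha<\frac12$, let $\Omega^\alpha$ be the closure of the smooth paths of $\Omega$ in the $\alpha$-H\"older norm. Let $\mathbb B$ be $\Omega$ or $\Omega^\alpha$. It is a separable Banach space that carries Wiener measure and contains the Lipschitz paths of $\Omega$. A \emph{version} of $\pi_T$ on $\mathbb B$ is a Borel map $\hat\pi$ from $\mathbb B$ to the probability measures on $\R^n$, with the weak topology, such that $\hat\pi(Y)=\pi_T$ almost surely. Versions of $\pi_t$ are defined likewise, with paths on $[0,t]$.

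\begin{lemma}\label{lem:tight}
Let $h\in C^2$, and suppose that some version of $\pi_T$ on $\mathbb B$ is continuous at some point. Then there are a gauge $z$, $\eps>0$ and $t_1\in(0,T)$ such that
\[
\sup\bigl\{\rho_T^{z+q}(1):q\text{ Lipschitz},\ q=0\text{ on }[0,t_1],\ \norm q_{\mathbb B}\le\eps\bigr\}<\infty .
\]
\end{lemma}

\begin{proof}
Let $\chi_R=(R^2-|x|^2)_+^3\in C_c^2$. There are $R,\kappa_0>0$ and a nonempty open set $\mathcal U\subset\mathbb B$ on which $\hat\pi(\cdot)(\chi_R)\ge\kappa_0$. Choose a closed ball in $\mathcal U$ with smooth center $z$ and radius $\eps$. Let $y$ be a Lipschitz path in this ball. For small $\delta$,
\[
\E\bigl[\chi_R(X_T)-\kappa_0;\ \norm{Y-y}_{\mathbb B}<\delta\bigr]\ge0 .
\]
Condition on $X$, divide by $\mathbb P(\norm W_{\mathbb B}<\delta)$, and let $\delta\to0$. By Theorem \ref{thm:ball} and dominated convergence,
\[
\E\Bigl[(\chi_R(X_T)-\kappa_0)\exp\Bigl(-\frac12\int_0^T|h(X_s)-\dot y_s|^2ds\Bigr)\Bigr]\ge0 .
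\]
Equivalently,
\begin{equation}\label{eq:tight}
\kappa_0\,\rho_T^y(1)\le\rho_T^y(\chi_R).
\end{equation}

Put $\mu_s^y(\varphi)=\rho_s^y(e^{-y_s\cdot h}\varphi)$. For $\varphi\in C_c^2$, It\^o's formula gives
\[
\frac d{ds}\mu_s^y(\varphi)=\mu_s^y(\mathcal A_s\varphi),\qquad\mathcal A_s\varphi=e^{y_s\cdot h}\bigl(L-\tfrac12|h|^2\bigr)\bigl(e^{-y_s\cdot h}\varphi\bigr).
\]
The operator $\mathcal A_s$ is $\frac12\Delta$ plus lower order terms. Their coefficients are bounded on $B_{R+1}$, uniformly in $s$ and in $y$ in our ball. Hence, with uniform constants,
\[
\mathcal A_s\chi_R\le C\chi_{R+1},\qquad\mathcal A_s\chi_{R+1}\ge-C\chi_{R+1}.
\]
The first inequality holds because $\chi_{R+1}\ge1$ on $B_R$. For the second, put $d=((R+1)^2-|x|^2)_+$ and note that $\mathcal A_sd^3\ge12|x|^2d-Cd^2$. This is nonnegative where $d$ is small, and at least $-C'd^3$ elsewhere.

The second inequality implies $\mu_s^y(\chi_{R+1})\le C\mu_T^y(\chi_{R+1})\le C\rho_T^y(1)$ for all $s\le T$. Suppose now that $y=z$ on $[0,t_1]$. Then \eqref{eq:tight} and the first inequality give
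\begin{align*}
\rho_T^y(1)\le C\mu_T^y(\chi_R)&\le C\mu_{t_1}^z(\chi_{R+1})+C\int_{t_1}^T\mu_s^y(\chi_{R+1})\,ds\\
&\le C_*\rho_T^z(1)+C_*(T-t_1)\rho_T^y(1),
\end{align*}
where $C_*$ depends on neither $y$ nor $t_1$. Choose $t_1$ with $C_*(T-t_1)\le\frac12$. Since $\rho_T^y(1)$ is finite, it is at most $2C_*\rho_T^z(1)$.
\end{proof}

\begin{theorem}\label{thm:noversion}
Assume \eqref{F}, $h\in C^2$ and $u_0\ge e^{-A\Phi}$ for some $A>0$, and let the signal be nonexplosive. If \ref{B1} fails and $t\in(0,T]$, then no version of $\pi_t$ is continuous at any path for the uniform norm.
\end{theorem}

\begin{proof}
We may take $t=T$. Let $y$ be Lipschitz, let $(\psi,c)$ be admissible, and take a ball $B_k$ that contains the supports of all $\psi_s$. Apply \eqref{eq:mass} to $u^k$ with $N=1$. By \eqref{eq:FK} and the inequality $y_T\cdot h\ge-\Phi-\frac14|y_T|^2$,
\begin{equation}\label{eq:rholow}
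\log\rho_T^y(1)\ge J_T(y)-AQ(\psi_0)-2Q(\psi_T)-\tfrac14|y_T|^2 .
\end{equation}
By Lemma \ref{lem:osc}, the supremum in Lemma \ref{lem:tight}, with $\mathbb B=\Omega$, is therefore infinite for all $z$, $\eps$ and $t_1$.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dich}
Let $f$ be globally Lipschitz, $h\in C^2$, $X_0$ a nondegenerate Gaussian vector, and $t\in(0,T]$. If \eqref{eq:hardy} holds with $p=1$, the density of $\pi_t$ is a real analytic $L^1$-valued function of the observation path. Otherwise no version of $\pi_t$ is continuous at any path. Both statements refer to the uniform norm on paths.
\end{corollary}

\begin{proof}
Condition \eqref{F} holds with $p=1$. We have $u_0\in H_{\eta_0,1}$ for small $\eta_0$, and $u_0\ge e^{-A\Phi}$ for large $A$. By \eqref{eq:exh}, $\pi_t^y$ depends only on $y|_{[0,t]}$. Apply Lemma \ref{lem:lip} and Theorems \ref{thm:filter} and \ref{thm:noversion}.
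\end{proof}

\section{Verifying the conditions: examples and a counterexample}\label{sec:ex}

We first compare our conditions with those of \cite{SZY}.

\begin{example}[The hypotheses of Sun, Zhou and Yau]\label{ex:szy}
Assume \eqref{F}, \eqref{A1} and \eqref{A2}. Since $\divg f$ and $\Delta\Theta$ are $O(\jx^{p-1})$, \eqref{A2} gives $P_\eta-\frac12|h|^2\le C-\frac\beta2\jx^{2p}$. As $\Phi\le C\jx^{2p}$, condition \ref{B2} follows.

Since $|\nabla h|^2\le C\jx^{2p-2}$, condition \ref{B1} holds with $K$ as small as we please. So $\eps_0$ is arbitrarily large, and the gauge $z=0$ serves for any bounded set of paths. Moreover $Q(e^{\eta\Theta}u)$ is comparable to $\norm{\nabla u}_{\eta,p}^2+\norm{\jx^pu}_{\eta,p}^2$. Thus Theorem \ref{thm:suff} with $z=0$ gives \cite[Theorem 3.1]{SZY}.

The range of weights also improves. For $n=m=p=1$, $f=0$ and $h(x)=x$, condition \eqref{A2} requires $\eta<1/(2\sqrt2)$. Here $P_\eta=2\eta^2x^2$, so \ref{B2} holds exactly when $\eta<1/2$. By Theorem \ref{thm:nec}(ii), well-posedness fails for $\eta>1/2$.
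\end{example}

\begin{example}[Cases in which \ref{B1} is the only condition]
Condition \ref{B2} holds in each of the following cases, with no upper bound on $h$.
\begin{itemize}
\item The drift is Lipschitz and $\eta$ is as in Lemma \ref{lem:lip}. This includes all linear systems, detectable or not, and in particular the counterexample in \cite[Section 5]{SZY}.
\item We have $x\cdot f\le C-c_f\jx^{p+1}$ and $0<\eta<2c_f/(p+1)$. Indeed,
\[
P_\eta\le-(p+1)\eta\bigl(c_f-\tfrac12(p+1)\eta\bigr)\jx^{2p}+C\jx^{p-1}.
\]
\item We have $|h|\ge c_h\jx^p-C$ with $c_h>0$, and $\eta$ is a small constant. Indeed, $Q(v)\le C(S(v)+\norm v^2)$ and $P_\eta\le C\eta\Phi$ for $\eta\le1$.
\end{itemize}
\end{example}

For polynomial sensors, \ref{B1} can be checked pointwise.

\begin{proposition}\label{prop:poly}
A polynomial $h$ satisfies \ref{B1} if and only if $|\nabla h|\le C(\jx^p+|h|)$ on $\R^n$.
\end{proposition}

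\begin{proof}
Only necessity needs proof. Fix $v_1\in C_c^\infty(B_1)$ with $\norm{v_1}=1$. Given $x_0$ and $\delta\in(0,1]$, put
\[
r=\delta\,\Phi(x_0)^{-1/2},\qquad v=r^{-n/2}v_1\bigl((\cdot-x_0)/r\bigr),\qquad M=\sup_{|x-x_0|\le r}|\nabla h| .
\]
All norms on the polynomials of bounded degree are equivalent. After rescaling, this and \ref{B1} give
\[
M^2\le C\int|\nabla h|^2v^2\le CQ(v)\le C\bigl(r^{-2}+\Phi(x_0)+r^2M^2\bigr),
\]
with constants independent of $x_0$ and $\delta$. Since $r\le\delta$, the last term is absorbed for a small fixed $\delta$. Hence $|\nabla h(x_0)|^2\le C\Phi(x_0)$.
\end{proof}

\begin{example}[Sensors for a Lipschitz drift]
Let $p=1$. Condition \ref{B1} holds for all polynomials of one variable, for all polynomials of degree at most two in any dimension, and for $h(x)=e^x$. By Proposition \ref{prop:poly} it fails for $x_1^3+x_2^3$ and for $x_1x_2x_3$: consider the points $(R,-R)$ and $(R,R,0)$. It also fails for the bounded sensor $h(x)=\sin(x^3)$. Indeed, if $v$ is a fixed normalized test function translated by $R$, then $Q(v)=O(R^2)$, whereas $\int|h'|^2v^2\sim\frac92R^4$.
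\end{example}

In the sufficiency part, an energy-conserving term that violates \eqref{F} may be added to the drift.

\begin{proposition}\label{prop:cons}
Let $f$, $h$ and $\eta$ satisfy \eqref{F}, \ref{B1} and \ref{B2}. Let $b$ be a locally Lipschitz vector field with
\[
\divg b=0,\qquad x\cdot b=0,\qquad|(b\cdot\nabla)h|\le C\Phi .
\]
Then the conclusions of Theorem \ref{thm:suff} hold for the drift $f+b$, with a smaller $\eps_0$. So do those of Theorem \ref{thm:filter}, if the signal does not explode.
\end{proposition}

\begin{proof}
Since $b\cdot\nabla\Theta=0$, the form \eqref{eq:form} acquires the two terms $\int b\cdot\nabla(r_t\cdot h)\,vw$ and $-\int v\,b\cdot\nabla w$. Include the first in $a_{y,z}$ and $A_y$. Theorem \ref{thm:form} remains true with $\beta/8$ in place of $\beta/4$ and a smaller $\eps_0$. We must solve
\begin{equation}\label{eq:cons}
\partial_tv+A_yv+b\cdot\nabla v=F,\qquad v(0)=v_0,
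\end{equation}
against test functions in $C_c^\infty$. For compactly supported $v$ we have $\int v\,b\cdot\nabla v=0$. So \eqref{eq:lionsest} holds for the Dirichlet problems in $B_k$, uniformly in $k$. A weak limit gives a solution $v\in L^2(0,T;\cV)$.

Let $v$ be any such solution. Put $\phi_k=\phi(\cdot/k)$, where $\phi\in C_c^\infty$ is radial and equals $1$ near the origin. Since $b\cdot\nabla\phi_k=0$, the function $\phi_kv$ solves \eqref{eq:cons} with data $\phi_kv_0$ and $\phi_kF+F_k$, where
\[
\langle F_k,w\rangle=\int\nabla\phi_k\cdot\Bigl[\tfrac12v(\nabla w+Gw)-\bigl(\tfrac12(\nabla v-Gv)-fv\bigr)w\Bigr].
\]
Thus $\norm{F_k}_{\cV'}\le Ck^{-1}\norm v_\cV$. Also $\phi_kF\to F$ in $L^2(0,T;\cV')$, because the multipliers $\phi_k$ are uniformly bounded on $\cV'$ and $L^2$ is dense in $\cV'$. Apply \eqref{eq:lionsest} to the compactly supported functions $\phi_kv$ and $(\phi_k-\phi_l)v$. It follows that $\phi_kv$ converges in $\cE$ and that $v$ satisfies \eqref{eq:lionsest}. In particular $v$ is unique. The term $b\cdot\nabla v$ does not depend on $y$, so the rest of both proofs is unchanged.
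\end{proof}

\begin{example}[The Lorenz system]
The Lorenz drift is a linear map plus $b=(0,-x_1x_3,x_1x_2)$. Proposition \ref{prop:cons} and Lemma \ref{lem:lip} apply with $p=1$ for every Lipschitz sensor, including the observation of a single coordinate. The hypotheses of \cite{SZY} fail here: \eqref{F} for the full drift forces $p\ge2$, and then $\eta^2|\nabla\Theta|^2$ dominates the left side of \eqref{A2}.
\end{example}

We end with the planar analogue of the cubic sensor of \cite{Sussmann}. For it, a stronger topology on paths does not restore continuity.

\begin{proposition}[Counterexample]\label{prop:cubic}
Let $n=2$, $m=1$, $f=0$ and $h=x_1^3+x_2^3$, and let $X_0$ be a nondegenerate Gaussian vector. For every $T>0$ and $\alpha\in(0,\frac12)$, no version of $\pi_T$ is continuous at any point of $\Omega^\alpha$.
\end{proposition}

\begin{proof}
Take $p=1$. Fix a gauge $z$, a time $t_1\in(0,T)$, and $v\in C_c^\infty(B_1)$ with $\norm v=1$. For large $\Lambda$ and $R$ put
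\[
s(t)=\sin\bigl(R^2(t-t_1)_+\bigr),\qquad q=\Lambda R^{-1}s,\qquad c=-Rs\,e_1,
\]
\[
\xi_t=(R,-R)+\int_0^tc,\qquad\psi_t(x)=Rv\bigl(R(x-\xi_t)\bigr).
\]
The pair $(\psi,c)$ is admissible, and $\psi_t$ is supported within distance $3/R$ of $(R,-R)$. There $|h|\le CR$ and $\partial_1h\ge2R^2$. In particular $Q(\psi_t)\le CR^2$.

For large $R$, the contribution of $q$ to $J_T(z+q)$ is
\[
\Lambda\int_{t_1}^Ts^2\int(\partial_1h)\psi^2\,dx\,dt\ge\tfrac12\Lambda(T-t_1)R^2 .
\]
The contribution of $z$ is $-\int_0^Tz_t\frac d{dt}(\int h\psi_t^2)\,dt$, which is $O(R)$ after an integration by parts. The other terms are $O(R^2)$ and do not involve $\Lambda$. By \eqref{eq:rholow}, for a large fixed $\Lambda$ we have $\rho_T^{z+q}(1)\to\infty$ as $R\to\infty$. On the other hand $\norm q_{\Omega^\alpha}\le C\Lambda R^{2\alpha-1}\to0$. The conclusion follows from Lemma \ref{lem:tight}.
\end{proof}

The geometric rough path over a scalar path has second level $\frac12(y_t-y_s)^2$, which is a continuous function of $y\in\Omega^\alpha$. So this filter has no version that is continuous in an $\alpha$-H\"older rough path metric, $\frac13<\alpha<\frac12$. The theorem of \cite{CDFO} for bounded sensors therefore does not extend to all polynomial ones with Gaussian priors.

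\section{Conclusion}\label{sec:concl}

Under the drift bounds \eqref{F}, two form inequalities characterize well-posedness of the robust DMZ equation for all continuous paths in a scale of spaces $H_{\eta,p}$, $0<\eta<\eta^*$. Condition \ref{B2} identifies the weights that the dynamics preserves. Condition \ref{B1} decides whether small rapid oscillations of the observation can create unbounded mass. For Lipschitz drifts, $C^2$ sensors and nondegenerate Gaussian priors, \ref{B1} alone decides whether the filter is robust.

Some cases remain open. The characterization does not settle the endpoint $\eta=\eta^*$. The blow-up and discontinuity results use the lower bound $u_0\ge e^{-A\Phi}$, so they do not cover compactly supported priors. For the drifts of Proposition \ref{prop:cons} we have proved sufficiency only.

\appendix
\section{Classical results used in the proofs}

\begin{theorem}[{Lions; \cite[Chapter 3]{LM}}]\label{thm:lions}
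Let $V\subset H\subset V'$ be a Gelfand triple of separable Hilbert spaces. Let $a(t;\cdot,\cdot)$ be uniformly bounded bilinear forms on $V$, measurable in $t$, with $a(t;v,v)\ge\alpha\norm v_V^2-\lambda\norm v_H^2$ for some $\alpha>0$ and $\lambda\ge0$. For $v_0\in H$ and $F\in L^2(0,T;V')$, the problem $\partial_tv+a(t;v,\cdot)=F$, $v(0)=v_0$ has a unique solution in $L^2(0,T;V)$. It belongs to $C([0,T];H)$, and
\[
\sup_t\norm{v_t}_H+\norm v_{L^2(0,T;V)}\le C(\alpha,\lambda,T)\bigl(\norm{v_0}_H+\norm F_{L^2(0,T;V')}\bigr).
\]
\end{theorem}

The next statement is the usual consequence of the parabolic Harnack inequality.

\begin{theorem}[\cite{AS}]\label{thm:harnack}
Let $O$ be open and connected. Let $u\in L^2(0,T;H^1_{\rm loc}(O))\cap C([0,T];L^2_{\rm loc}(O))$ be a nonnegative weak solution of
\[
\partial_tu=\divg(\tfrac12\nabla u+b_1u)+b_2\cdot\nabla u+b_0u,
\]
with coefficients bounded on $[0,T]\times O'$ for each $O'\Subset O$. If $u_0\ne0$, then $u_t>0$ a.e.\ in $O$ for every $t\in(0,T]$.
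\end{theorem}

\begin{theorem}[{Anderson's inequality and the Onsager--Machlup limit; \cite[Sections 2.8 and 4.7]{Bog}}]\label{thm:ball}
Let $W$ be a centered Gaussian vector in a separable Banach space $\mathbb B$, and let $\ell$ belong to its Cameron--Martin space $\mathcal H$. The ratio
\[
\mathbb P(\norm{W-\ell}_{\mathbb B}<\delta)\big/\mathbb P(\norm W_{\mathbb B}<\delta)
\]
is at most $1$, and it tends to $\exp(-\frac12\norm\ell_{\mathcal H}^2)$ as $\delta\to0$. For Brownian motion, $\norm\ell_{\mathcal H}^2=\int_0^T|\dot\ell|^2$.
\end{theorem}

\end{document}
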